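# Limits of Inference on Price Elasticities in Nonparametric Demand with Two or More Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether price elasticities can be estimated at a polynomial rate in the nonparametric demand model of Berry and Haile. Take a smooth benchmark with at least two products in which demand indices and prices have a smooth density given the instruments. Let inverse demand vary in an arbitrarily small neighborhood defined by finitely many derivatives. For every $a>0$ and all large $n$, this neighborhood contains a demand system that $n$ markets cannot distinguish from the benchmark, although an own-price elasticity differs by about $n^{-a}$ in *every* market of a given compact set. The alternative can be chosen to preserve either completeness or full independence of demand shocks and instruments. Hence, around a constant-elasticity benchmark, no nonnegatively weighted average of these elasticities can be estimated uniformly at a polynomial rate.

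At a log-linear benchmark, and under mean independence, this remains true when own-price elasticities are known to be constant, demand is symmetric, and single-product firms set Bertrand prices. With one product, the same benchmark admits a locally root-$n$ estimator. For Gaussian designs and $\beta$ derivatives we find the exact rates attainable from a first step that converges polynomially in the projected norm. The rate for a trimmed mean elasticity is $(\log n)^{-(\beta-1)}$. A Jacobian-weighted mean attains $(\log n)^{-(\beta-1/2)}$, and at constant-elasticity benchmarks no summary does better.

## 1. Introduction

Berry and Haile (2014) showed that demand for differentiated products is identified from market-level data without functional form restrictions, because inverse demand solves a nonparametric instrumental variables (NPIV) equation. Compiani (2022) and Monardo (2026) build estimators on this equation. Since NPIV is ill-posed, one does not expect to learn the whole demand system quickly. The usual response is to report an average and hope for a parametric rate.

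Bakhitov (2026) pursues this program with an automatic debiased estimator of the mean own-price elasticity. His root-$n$ theory needs a Riesz representer and a convergence rate for the first step. For linear functionals, a rate in the projected norm suffices. The elasticity is nonlinear in inverse demand, so he requires a mean square rate faster than $n^{-1/4}$, and he leaves open whether this can be relaxed.

There are reasons for optimism. If the mean is hard to estimate, some other weighted average might be easy, as it is with one product (Angrist, Graddy and Imbens, 2000). One could also strengthen mean independence to full independence, or assume that the elasticity is the same in all markets. This paper shows that, in smooth designs with two or more products, none of these steps by itself delivers a uniform polynomial rate over a class of finite smoothness.

Our main construction moves an own-price elasticity by essentially the same amount in every market of a compact set, while leaving the distribution of the data almost unchanged. It applies at any smooth benchmark demand, including mixed logit. Theorem 1 preserves the conditional expectation operator, and hence completeness. Theorem 2 instead preserves full independence of demand shocks and instruments. Because all markets move together, reweighting them cannot help at a constant-elasticity benchmark.

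Theorem 3 considers the log-linear benchmark under mean independence, where the Riesz representer exists. The alternative there has exactly constant own-price elasticities, respects symmetry across products, and satisfies Bertrand pricing with the same cost shocks. A variant for linear demand respects utility maximization on any compact set of markets. Proposition 1 shows that the phenomenon disappears with one product.

Theorem 4 finds what can be achieved in Gaussian designs. Weighting markets by the Jacobian determinant of inverse demand gives a faster rate than fixed weights do. At constant-elasticity benchmarks, this rate is optimal over all choices of estimand and estimator.

Our results relate to three literatures. The first concerns lower bounds in NPIV. Logarithmic rates under severe ill-posedness are known for the structural function (Chen and Reiss, 2011), for linear functionals with rough representers (Breunig and Johannes, 2016), and for quadratic functionals (Chen and Christensen, 2018; Breunig and Chen, 2022). The last results are the closest, and they lead one to expect our rate for the fixed-weight mean. Each of these bounds concerns one estimand, fixed in advance, under mean independence. They do not rule out a well-chosen average, a constant elasticity, or a gain from independence, whose use in NPIV is studied by Dunker et al. (2014). Ritov and Bickel (1990) showed that a finite efficiency bound need not be attainable. Here polynomial rates fail at every finite level of smoothness.

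The second literature concerns identification of demand. Borusyak et al. (2026) weaken the exogeneity conditions of Berry and Haile, and Canay, Santos and Shaikh (2013) show that completeness cannot be tested. Theorems 1 and 3 apply even if completeness is known to hold. Residual index models (Matzkin, 2015; Berry and Haile, 2018) and control function methods (Blundell and Powell, 2003; Fuertes-Pina, 2026) avoid the integral equation by restricting the *joint* distribution of demand and pricing shocks. Our bounds do not apply under those restrictions, and they indicate how much the restrictions contribute.

Third, we borrow tools from analysis. Producing a prescribed second-order effect from small, fast oscillations goes back to Nash (1954); see Lewicka and Pakzad (2017) for a version with Hessians. The weak continuity of Jacobian determinants is classical (Ball, 1977; Brezis and Nguyen, 2011). Moment matching is a standard device for lower bounds (Lepski, Nemirovski and Spokoiny, 1999).

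Section 2 presents the model and previews the construction. Section 3 gives the general lower bounds, Section 4 treats constant elasticities, and Section 5 derives the optimal rates. Section 6 concludes. Proofs are in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $e_j$ for the $j$th unit vector, $\nu$ for a multi-index, and TV for total variation distance. The circle is $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\langle\cdot\rangle$ is the uniform average over periodic arguments. Smooth means infinitely differentiable. Positive constants $c$ and $C$ may change from line to line. They do not depend on the sample size or on the frequencies and amplitudes of perturbations.

## 2. Flexible demand estimation under endogeneity

### 2.1 Model and elasticity functional

We observe $n$ i.i.d. markets with $J$ products. In each market $Y=(Q,P)\in\mathbb R^{2J}$ collects log quantities (or log shares) and log prices. The instruments $Z=(X,W)$ consist of a special characteristic $X\in\mathbb R^J$ and cost shifters $W$. Other characteristics are held fixed. The model is

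$$
\gamma(Q,P)=X+\xi,\qquad \mathbb E[\xi\mid Z]=0, \tag{1}
$$

where $\gamma$ is the inverse demand function. Pricing is unrestricted. A *structure* is a pair $(\gamma,\mathbb P)$ satisfying (1), where $\mathbb P$ is the law of $(Y,Z)$.

The elasticity matrix in a market is $-(\partial_q\gamma)^{-1}\partial_p\gamma$. We focus on its first diagonal entry. If $q$ and $p$ are measured in levels, all statements apply to slopes.

### 2.2 The benchmark and its neighborhood

Fix a benchmark structure $(\gamma_0,\mathbb P_0)$.

**Assumption 1.** *Benchmark demand $q=\sigma(\delta,p)$ is smooth on $\mathbb R^{2J}$. For each $p$, the map $\sigma(\cdot,p)$ is injective, has a nonsingular Jacobian, and has inverse $\gamma_0(\cdot,p)$. Moreover, $\partial\sigma_1/\partial\delta_1>0$.*

This covers logit, and mixed logit whose random coefficients have all moments. We label a market $y=(q,p)$ by $v=(\delta,p)$, where $\delta=\gamma_0(q,p)$. The labeling is a diffeomorphism from an open set $\mathcal Y$ onto $\mathbb R^{2J}$. Let $V$ be the label of $Y$.

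**Assumption 2.** *Under $\mathbb P_0$, $V$ has a conditional density $f(v\mid x,w)$ that is smooth in $v$ and continuously differentiable in $x\in\mathbb R^J$, and*
$$
\sup_z\int\big(|\partial_v^\nu f(v\mid z)|+|\partial_v^\nu\nabla_x f(v\mid z)|\big)\,dv<\infty\quad\text{for every }\nu .
$$
*Given $W$, $X$ has a continuously differentiable density $f_X$ with $\mathbb E\int|\nabla_xf_X(x\mid W)|\,dx<\infty$.*

The condition on $f$ holds, for example, if $V$ is a linear function of $Z$ plus an independent shock that is normal or has a smooth compactly supported density.

Fix an integer $\beta\ge1$ and a radius $0<\rho\le1/(2J)$. For $h\in C^\beta(\mathbb R^{2J};\mathbb R^J)$, put

$$
\gamma_h(y)=\delta+h(\delta,p),\qquad \|h\|_\beta=|h(0)|+\max_{1\le|\nu|\le\beta}\ \sup_v|\partial^\nu h(v)| .
$$

Let $\mathcal M$ be the set of structures $(\gamma_h,\mathbb P)$ with $\|h\|_\beta\le\rho$. Here $\beta$ may be arbitrarily large and $\rho$ arbitrarily small.

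The operator norm of $\partial_\delta h$ is at most $1/2$. So each $\gamma_h$ is the inverse of a demand system with the same range as $\sigma$. Let $\varepsilon_h(v)$ be its own-price elasticity for product 1 in market $v$. Differentiating in $p_1$ while holding $\delta+h(\delta,p)$ fixed gives

$$
\varepsilon_h-\varepsilon_0=-g'(I+\partial_\delta h)^{-1}\partial_{p_1}h,\qquad g=\nabla_\delta\sigma_1 . \tag{2}
$$

For a set of markets $K$, define

$$
I_K(h)=\Big[\inf_K\varepsilon_h,\ \sup_K\varepsilon_h\Big].
$$

This interval contains every quantile and every nonnegatively weighted average of the elasticities on $K$, including averages whose weights depend on the unknown structure. Being close to $I_K(h)$ is therefore a minimal requirement for an estimated elasticity.

Finally, $Th(z)=\int h(v)f(v\mid z)\,dv$, and the projected norm $\|Th\|$ is the $L_2$ norm of $Th(Z)$ under $\mathbb P_0$.

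### 2.3 Informal preview of the construction

Let $J=2$ and take the benchmark $q_j=\delta_j+B_{jj}p_j$. Compare it with the following system, which has indices $\tilde\delta$, a large frequency $k$, and a small amplitude $\eta$:

$$
\begin{aligned}
q_1&=\tilde\delta_1+\big(B_{11}+\tfrac12k\eta^2\big)p_1+\eta\cos(k\tilde\delta_2),\\
q_2&=\tilde\delta_2+B_{22}\,p_2-\eta\,p_1\sin(k\tilde\delta_2).
\end{aligned}
$$

The elasticity of product 1 has risen by $k\eta^2/2$ in every market. Now suppose that $(q,p)$ has a smooth density. The density of $\tilde\delta_2$ is then locally proportional to $\partial q_2/\partial\tilde\delta_2=1-k\eta p_1\cos(k\tilde\delta_2)$. Thus $\eta\cos(k\tilde\delta_2)$ averages to $-k\eta^2p_1/2$, which cancels the change in elasticity.

What remains of $\tilde\delta-\delta$ is a pure oscillation. Its conditional mean given the instruments is smaller than any power of $1/k$. A bound on $\beta$ derivatives, in contrast, only forces $k\eta^2$ to be a fixed power of $1/k$. The second product is essential, since its demand index supplies the cancellation.

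## 3. Lower bounds for general demand systems

**Theorem 1.** *Let $J\ge2$ and let Assumptions 1 and 2 hold. Fix a compact set $K$ and $a>0$. There are structures $(\gamma_{h_n},\mathbb P_n)$ with $\|h_n\|_\beta\to0$ such that, for large $n$:*

*(i) $\mathrm{TV}(\mathbb P_n,\mathbb P_0)\le n^{-2}$;*

*(ii) $\varepsilon_{h_n}-\varepsilon_0=n^{-a}(1+o(1))$ uniformly on $K$;*

*(iii) $\|Th_n\|\le n^{-2}$, and $\mathbb P_n$ is the $\mathbb P_0$-law of $(Y,\kappa_n(Z))$ for a bijection $\kappa_n$ that leaves $W$ unchanged.*

By (i), the laws of the two samples differ by at most $1/n$. By (iii), the alternative only relabels the instruments, so completeness and the strength of the instruments are unchanged. Strict sign conditions on the demand Jacobian, such as those used to verify connected substitutes (Berry, Gandhi and Haile, 2013), continue to hold on any compact set for large $n$. If $V$ has bounded support, $K$ can contain every market.

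Full independence adds infinitely many moment restrictions, and these could in principle detect the oscillation. The next result shows that it can be hidden from all of them.

**Theorem 2.** *In the setting of Theorem 1, suppose also that $\xi$ is independent of $Z$ at the benchmark. Then there are structures with $\|h_n\|_\beta\to0$ that satisfy (i) and (ii), and in which $\xi$ is independent of $Z$.*

We do not claim that these alternatives satisfy completeness. If $V$ is bounded at the benchmark, they are supported in one fixed compact set, so $K$ can again contain every market.

**Corollary 1.** *In the setting of Theorem 1, let the target $\Theta$ be one of the following:*

*(a) the number $\int\varepsilon_h\,d\mu$, for a fixed probability measure $\mu$ on $K$;*

*(b) the number $\mathbb E[\varepsilon_h(V)\mid V\in K]$, provided that $\mathbb P_0(V\in K)>0$;*

*(c) the interval $I_K(h)$, provided that $\varepsilon_0$ is constant on $K$.*

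*Then for every $a>0$,*
$$
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal M}\ \mathbb P\big(\operatorname{dist}(\hat\theta,\Theta)\ge n^{-a}\big)\ge\tfrac12 .
$$
*Suppose a confidence interval meets $\Theta$ with asymptotic probability at least $1-\alpha$, uniformly over $\mathcal M$. Then at the benchmark its length exceeds $n^{-a}$ with asymptotic probability at least $1-2\alpha$. In the setting of Theorem 2, both claims hold with $\mathcal M$ restricted to structures in which $\xi$ is independent of $Z$.*

The claim about length concerns the benchmark itself. Data generated by plain logit still force long intervals on a researcher who wants coverage in a neighborhood of logit.

## 4. Constant elasticities

We now give the researcher much more prior information, in the simplest design.

**Assumption 3.** *Benchmark demand is $\sigma(\delta,p)=A\delta+Bp$, with $A$ invertible and $A_{11}>0$. Under $\mathbb P_0$, $V=\Pi Z+U$ with $\Pi$ invertible. The shock $U$ is independent of $Z$ and has a Schwartz density. The density $f_Z$ of $Z$ is smooth and compactly supported.*

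This implies Assumptions 1 and 2. If $U$ is normal, completeness holds.

The mean elasticity also has a Riesz representer at this benchmark. By (2), its derivative at $h=0$ is $-g'\mathbb E[\partial_{p_1}h(V)]$, with $g$ constant. For a Lipschitz function $G$, integration by parts as in Stoker (1986) gives

$$
\mathbb E[\nabla G(V)]=-\mathbb E\Big[(\Pi')^{-1}\frac{\nabla f_Z(Z)}{f_Z(Z)}\,G(V)\Big].
$$

The score is square integrable because $|\nabla f_Z|^2\le Cf_Z$. So the necessary condition for root-$n$ estimation of Severini and Tripathi (2012) is met.

**Theorem 3.** *Let $J\ge2$, let Assumption 3 hold, and fix $a>0$. In each case below there are structures with $\|h_n\|_\beta\to0$ that satisfy (i) and (iii) of Theorem 1 and have the stated properties.*

*(a) The own-price elasticity of every product $j$ equals $B_{jj}+n^{-a}$ at all quantities and prices. If $A$ and $B$ commute with permutations of the products, the demand system is symmetric across products. If all $B_{jj}<-1$, the log marginal costs implied by single-product Bertrand pricing differ from those of the benchmark only by constants.*

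*(b) Let $q$ and $p$ be in levels, let $A=-B$ be symmetric and positive definite, and let $K$ be compact. On $K$, demand is $q=\nabla\mathcal W_n(\gamma_{h_n}(q,p)-p)$ for a surplus function $\mathcal W_n$ that is strongly convex on a ball containing these arguments. Moreover, $\partial q_1/\partial p_1=B_{11}-n^{-a}$ throughout $K$.*

The proof of Corollary 1 uses only the benchmark and one alternative, so its conclusions extend to these smaller models. In (a), the target is a single number common to all markets, and it still has no uniform polynomial rate.

A conventional supply equation does not help. Suppose that at the benchmark log marginal cost is a function of $W$, with an unknown intercept, plus a shock independent of $Z$. By (iii) and (a), the same is true under the alternative, with the same shock.

Theorem 3 also bears on the rate condition in Bakhitov (2026). Under both structures, the known function $\gamma_0$ is a first step with projected error at most $n^{-2}$. Hence a Riesz representer and a fast projected rate do not suffice for uniformly valid root-$n$ inference on elasticities.

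The next result shows why two products are needed.

**Proposition 1.** *Let Assumption 3 hold, let $K$ be the support of $V$ under $\mathbb P_0$, and fix $M<\infty$ and $d\in\mathbb R^J$ with $d_1=1$. Consider the structures in $\mathcal M$ such that:*

- *$\mathbb E|Y|^2\le M$, and $\mathbb P$ is within Hellinger distance $Mn^{-1/2}$ of $\mathbb P_0$;*
- *the first column of the elasticity matrix equals $\varepsilon_h\,d$ on $K$, which is automatic if $J=1$.*

*There is an estimator, depending on the benchmark and on $d$, with $\operatorname{dist}(\hat\theta,I_K(h))=O_p(n^{-1/2})$ uniformly over these structures.*

The alternatives in Theorem 3 satisfy the first condition for large $M$. So Theorem 3(a) is false for $J=1$. The difficulty comes from not knowing where lost demand is diverted.

## 5. Optimal rates in Gaussian designs

**Assumption 4.** *Under $\mathbb P_0$, $(V,Z)$ is jointly normal with nonsingular covariance, and $\operatorname{Cov}(V,Z)$ has rank $2J$.*

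This implies Assumption 2 and completeness. It places no restriction on $\sigma$.

Let $\omega$ be a smooth probability density with compact support in $\mathcal Y$, and let $K$ be the set of labels of that support. Viewing $\varepsilon_h$ as a function of $y$, define

$$
\theta^{\rm avg}(h)=\int\varepsilon_h\,\omega\,dy,\qquad
\theta^{\det}(h)=\frac{\int\varepsilon_h\,\det(\partial_q\gamma_h)\,\omega\,dy}{\int\det(\partial_q\gamma_h)\,\omega\,dy}.
$$

The determinant has constant sign, so $\theta^{\det}(h)\in I_K(h)$. By Cramer's rule, its numerator and denominator are both integrals of Jacobian determinants. One derivative can therefore be moved from $\gamma_h$ to $\omega$.

**Theorem 4.** *Let $J\ge2$ and let Assumptions 1 and 4 hold.*

*(a) If $\|h\|_\beta,\|\tilde h\|_\beta\le\rho$ and $\|T(\tilde h-h)\|\le r\le1/2$, then*
$$
|\theta^{\det}(\tilde h)-\theta^{\det}(h)|\le C\big(\log\tfrac1r\big)^{-(\beta-1/2)},\qquad
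|\theta^{\rm avg}(\tilde h)-\theta^{\rm avg}(h)|\le C\big(\log\tfrac1r\big)^{-(\beta-1)} .
$$

*(b) There are two sequences in $\mathcal M$ that satisfy (i) and (iii) of Theorem 1. Along the first, $\varepsilon_{h_n}-\varepsilon_0\ge c(\log n)^{-(\beta-1/2)}$ throughout $K$. Along the second, $\theta^{\rm avg}(h_n)-\theta^{\rm avg}(0)\ge c(\log n)^{-(\beta-1)}$.*

Take any first step that lies in the smoothness ball and converges at some polynomial rate in the projected norm. By (a), the plug-in estimators converge at rates $(\log n)^{-(\beta-1/2)}$ and $(\log n)^{-(\beta-1)}$.

By (b), no estimator of $\theta^{\rm avg}$ improves on the second rate, even with access to such a first step. If $\varepsilon_0$ is constant on $K$, no estimator approaches $I_K(h)$ faster than the first rate. The Jacobian weights are then rate-optimal among all ways of summarizing the elasticities on $K$.

## 6. Conclusion

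In smooth designs with two or more products, the demand model (1) can identify own-price elasticities without allowing any summary of them to be estimated uniformly at a polynomial rate. Finite smoothness does not remove the obstruction. Neither does full independence of demand shocks, nor the combination of constant elasticities, symmetry and Bertrand pricing under mean independence.

The bounds are locally uniform, so they do not contradict pointwise limit theorems. They also leave several routes open. Our alternatives need not be mixed logit, and we do not impose analytic bounds on demand or on shock densities. We also do not impose joint independence of demand and cost shocks from the instruments. Polynomial rates must come from further restrictions such as these, from information on diversion as in Proposition 1, or from designs that are not smooth.

## References

Angrist, J., K. Graddy and G. Imbens (2000). The interpretation of instrumental variables estimators in simultaneous equations models with an application to the demand for fish. *Review of Economic Studies* 67.

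Bakhitov, E. (2026). Penalized GMM framework for inference on functionals of nonparametric instrumental variable estimators. arXiv:2603.29889.

Ball, J. (1977). Convexity conditions and existence theorems in nonlinear elasticity. *Archive for Rational Mechanics and Analysis* 63.

Berry, S., A. Gandhi and P. Haile (2013). Connected substitutes and invertibility of demand. *Econometrica* 81.

Berry, S. and P. Haile (2014). Identification in differentiated products markets using market level data. *Econometrica* 82.

Berry, S. and P. Haile (2018). Identification of nonparametric simultaneous equations models with a residual index structure. *Econometrica* 86.

Blundell, R. and J. Powell (2003). Endogeneity in nonparametric and semiparametric regression models. In *Advances in Economics and Econometrics*, Vol. II.

Borusyak, K., J. Chen, P. Hull and L. Lei (2026). Nonparametric identification of demand without exogenous product characteristics. arXiv:2512.23211.

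Breunig, C. and X. Chen (2022). Simple adaptive estimation of quadratic functionals in nonparametric IV models. arXiv:2101.12282.

Breunig, C. and J. Johannes (2016). Adaptive estimation of functionals in nonparametric instrumental regression. *Econometric Theory* 32.

Brezis, H. and H.-M. Nguyen (2011). The Jacobian determinant revisited. *Inventiones Mathematicae* 185.

Canay, I., A. Santos and A. Shaikh (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica* 81.

Chen, X. and T. Christensen (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. *Quantitative Economics* 9.

Chen, X. and M. Reiss (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27.

Compiani, G. (2022). Market counterfactuals and the specification of multiproduct demand: A nonparametric approach. *Quantitative Economics* 13.

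Dunker, F., J.-P. Florens, T. Hohage, J. Johannes and E. Mammen (2014). Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. *Journal of Econometrics* 178.

Fuertes-Pina, J. (2026). Nonparametric identification and estimation of demand price elasticities under endogeneity. arXiv:2612.32651.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Lewicka, M. and M. R. Pakzad (2017). Convex integration for the Monge–Ampère equation in two dimensions. *Analysis & PDE* 10.

Matzkin, R. (2015). Estimation of nonparametric models with simultaneity. *Econometrica* 83.

Monardo, J. (2026). Scalable nonparametric demand estimation in differentiated product markets. arXiv:2610.08467.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics* 60.

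Ritov, Y. and P. Bickel (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics* 18.

Severini, T. and G. Tripathi (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics* 170.

Stoker, T. (1986). Consistent estimation of scaled coefficients. *Econometrica* 54.

## Appendix A. Proofs of results

We call a family of smooth functions $O_\infty(t)$ if the functions and their derivatives of each fixed order are uniformly $O(t)$. Define

$$
\tau(h)=\sup_z\Big(\Big|\int h(v)f(v\mid z)\,dv\Big|+\Big|\int h(v)\nabla_xf(v\mid z)'\,dv\Big|\Big).
$$

This bounds both $|Th|$ and the Lipschitz constant of $Th$ in $x$.

### A.1 Oscillating perturbations

**Lemma A.1.** *Let Assumption 2 hold and let $L$ be a fixed $j\times2J$ matrix of rank $j$. Let $H(v,\phi)$ be $O_\infty(1)$ on $\mathbb R^{2J}\times\mathbb T^j$, with $\langle H(v,\cdot)\rangle=0$ for all $v$. Then $h(v)=H(v,kLv)$ satisfies $\tau(h)=O(k^{-m})$ for every $m$.*

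*Proof.* Expand $H=\sum_{l\ne0}H_l(v)e^{il'\phi}$. The series converges uniformly, and each derivative of $H_l$ is bounded uniformly in $l$. Let $F$ be $f(\cdot\mid z)$ or one of its first derivatives in $x$. Integrating by parts $m$ times in the direction $L'l$ gives

$$
\Big|\int H_l(v)F(v)e^{ikl'Lv}\,dv\Big|\le C(k|l|)^{-m},
$$

uniformly in $z$. The sum over $l$ converges when $m>j$. ∎

**Lemma A.2.** *Let Assumption 2 hold and let $\tau(h)\le1/2$. Put $\kappa(x,w)=(x+Th(x,w),w)$, and let $\mathbb P_h$ be the $\mathbb P_0$-law of $(Y,\kappa(Z))$. Then $\kappa$ is a bijection, $(\gamma_h,\mathbb P_h)$ satisfies (1), and $\mathrm{TV}(\mathbb P_h,\mathbb P_0)\le C\tau(h)$.*

*Proof.* For fixed $w$ and $s\in[0,1]$, the map $x\mapsto x+sTh$ is the identity plus a contraction. It is therefore a bi-Lipschitz bijection, with Jacobian determinant $1+O(\tau(h))$. Thus $\kappa(Z)$ and $Z$ generate the same $\sigma$-field, and

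$$
\mathbb E_0[\gamma_h(Y)\mid\kappa(Z)]=X+Th(Z).
$$

The right side is the first block of $\kappa(Z)$, which proves (1).

Given $W=w$, let $F(v,x)=f(v\mid x,w)f_X(x\mid w)$. By a change of variables, the $L_1$ distance between the two conditional laws is

$$
\iint\big|F(v,x)-F(v,x+Th)\det(I+\partial_xTh)\big|\,dv\,dx\le C\tau(h)\Big(1+\iint|\nabla_xF|\,dv\,dx\Big).
$$

For the inequality, write $F(v,x+Th)-F(v,x)=\int_0^1\nabla_xF(v,x+sTh)'Th\,ds$ and change variables again. The last double integral has finite expectation over $W$ by Assumption 2. ∎

**Lemma A.3.** *Let $J\ge2$, let Assumption 1 hold, and let $K$ be compact. For $k\ge1$ and $k\eta$ sufficiently small, there is $H(v,\phi)=O_\infty(\eta)$ with $\langle H(v,\cdot)\rangle=0$ such that $h(v)=H(v,k(\delta_2+p_2))$ satisfies $\|h\|_\beta\le C\eta k^\beta$ and*
$$
\varepsilon_h-\varepsilon_0=k\eta^2\big(1+O(k^{-1}+k\eta)\big)\quad\text{uniformly on }K .
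$$

*Proof.* Recall that $g_1>0$. By integrating in $p_1$ from zero, define a smooth vector function $b(v)$ and smooth scalar functions $c_1(v)$, $c_2(v)$ with

$$
\partial_{p_1}b=\frac{2(g_2e_1-g_1e_2)}{g_1^2},\qquad \partial_{p_1}c_1=-\frac1{g_1},\qquad \partial_{p_1}c_2=-\frac{g'b}{g_1^2}.
$$

Then $g'\partial_{p_1}b=0$ and $\partial_{p_1}b_2=-2/g_1$. Let $\zeta$ be smooth, compactly supported, and equal to one near $K$. Set

$$
H(v,\phi)=\zeta(v)\Big\{\eta\,(e_1\cos\phi+b\sin\phi)+k\eta^2e_1(c_1\cos2\phi+c_2\sin2\phi)\Big\}. \tag{A.1}
$$

The mean and derivative bounds are immediate. On $K$, with $\phi=k(\delta_2+p_2)$,

$$
\begin{aligned}
\partial_{p_1}h&=\eta\,\partial_{p_1}b\,\sin\phi+k\eta^2e_1(\partial_{p_1}c_1\cos2\phi+\partial_{p_1}c_2\sin2\phi),\\
\partial_\delta h&=k\eta\,(b\cos\phi-e_1\sin\phi)\,e_2'+O(\eta+k^2\eta^2).
\end{aligned}
$$

Consequently,

$$
\begin{aligned}
-g'\partial_{p_1}h&=k\eta^2\Big(\cos2\phi+\frac{g'b}{g_1}\sin2\phi\Big),\\
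g'(\partial_\delta h)\,\partial_{p_1}h&=k\eta^2\Big(2\sin^2\phi-\frac{g'b}{g_1}\sin2\phi\Big)+O(\eta^2+k^2\eta^3).
\end{aligned}
$$

These are the first two terms of the Neumann expansion of (2), and the remainder is $O(k^2\eta^3)$. The claim follows from $\cos2\phi+2\sin^2\phi=1$. ∎

#### Proof of Theorem 1

In Lemma A.3 take $\eta=k^{-\beta-1}$, and choose $k$ so that $k\eta^2=k^{-2\beta-1}=n^{-a}$. Then $\|h\|_\beta=O(1/k)$ and (ii) holds. Since $k$ is a positive power of $n$, Lemma A.1 gives $\tau(h)=O(n^{-3})$. Lemma A.2 now gives (i) and (iii). ∎

### A.2 Full independence

The oscillation in Lemma A.3 adds noise to $\xi$, and the distribution of this noise varies across markets. We add a second oscillation, slower and larger. We then adjust it slightly so that the total noise has the same first $m$ moments in every market.

Fix an integer $m\ge2$. Let $\Phi$ and $\Psi$ be independent and uniform on $\mathbb T$, and put

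$$
s(\psi)=(\cos\psi,\ \cos m\psi,\ \dots,\ \cos m^{J-1}\psi)' .
$$

**Lemma A.4.** *Let $H=O_\infty(\eta)$ have mean zero in $\phi$, and let $\eta/r$ be sufficiently small. There is $R(v,\psi)=O_\infty(\eta^2/r)$ such that, for every $v$, the vectors $H(v,\Phi)+rs(\Psi)+R(v,\Psi)$ and $rs(\Psi)$ have the same joint moments up to order $m$.*

*Proof.* Let $\pi$ range over polynomials on $\mathbb R^J$ of degree at most $m$ with $\pi(0)=0$. Map $\pi$ to the moments of orders $1,\dots,m$ of $s(\Psi)+\nabla\pi(s(\Psi))$. This is a polynomial map between spaces of equal dimension. Its derivative at zero is the matrix of the quadratic form $\mathbb E|\nabla\pi(s(\Psi))|^2$.

This form is positive definite. Indeed, for $|\nu|\le m-1$ the monomials $s(\psi)^\nu$ are trigonometric polynomials of the distinct degrees $\sum_j\nu_jm^{j-1}$, so they are linearly independent. Hence $\nabla\pi(s(\psi))\equiv0$ forces $\pi=0$.

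Let $\mu(v)$ collect the moments of $H(v,\Phi)/r$ of orders $1,\dots,m$. The first moments vanish, so $\mu=O_\infty(\eta^2/r^2)$. By independence, the moments of $H(v,\Phi)/r+s(\Psi)+\nabla\pi(s(\Psi))$ are fixed polynomials in $(\pi,\mu(v))$. The implicit function theorem gives a smooth function $\pi_\mu$ of $\mu$, with $\pi_0=0$, that equates them to the moments of $s(\Psi)$. Take $R(v,\psi)=r\nabla\pi_{\mu(v)}(s(\psi))$. ∎

The next lemma turns such approximations into bounds in total variation.

**Lemma A.5.** *Let $G\in C_c^\infty(\mathbb R^J)$. Let $F(\delta,t)$ and $N(\delta,t)$ be smooth, with $t$ scalar, $N$ bounded, and $\partial_\delta N$ of operator norm at most $1/2$. Put $u=(I+\partial_\delta N)^{-1}\partial_tN$ and $\mathcal LF=\partial_tF-\operatorname{div}_\delta(uF)$. Then for every $j$,*
$$
\frac{d^j}{dt^j}\int G(\delta+N)\,F\,d\delta=\int G(\delta+N)\,\mathcal L^jF\,d\delta .
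$$
*Each term in the expansion of $\mathcal L^jF$ contains, for some $0\le i\le j$, exactly $i$ factors of $u$, $i$ derivatives in $\delta$, and $j-i$ derivatives in $t$.*

*Proof.* The chain rule gives $\partial_t[G(\delta+N)]=u'\nabla_\delta[G(\delta+N)]$. Integrate by parts and iterate. The last claim is the product rule. ∎

We also use an averaging inequality. Let $I(t,\phi)$ be smooth on $\mathbb R\times\mathbb T$, and suppose that it and its derivatives are integrable in $t$, uniformly in $\phi$. Expanding in a Fourier series in $\phi$ and integrating by parts in $t$ gives, for $\Lambda>0$,

$$
\Big|\int I(t,\Lambda t)\,dt-\int\langle I(t,\cdot)\rangle\,dt\Big|\le C\Lambda^{-m}\sup_\phi\int|\partial_t^mI(t,\phi)|\,dt . \tag{A.2}
$$

#### Proof of Theorem 2

*Construction.* Set

$$
r=\lambda^{-\beta-1},\qquad k=\lambda^{\beta+2},\qquad \eta=k^{-\beta-1},
$$

and choose $\lambda$ so that $k\eta^2=n^{-a}$. Then $kr=\lambda$, $k\ge\lambda^3$ and $\eta/r\to0$. Fix $m\ge 2$ so large that $\lambda^{-m}\le n^{-3}$. With $H$ from Lemma A.3 and $R$ from Lemma A.4, define

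$$
S(v,\phi,\psi)=H(v,\phi)+rs(\psi)+R(v,\psi),\qquad h_n(v)=S\big(v,\ k(\delta_2+p_2),\ \lambda p_2\big).
$$

We have $S=O_\infty(r)$ and $\|h_n\|_\beta\le C(\eta k^\beta+r\lambda^\beta)\to0$.

The term $rs(\lambda p_2)$ depends on neither $\delta$ nor $p_1$. So $\partial_\delta h_n$ and $\partial_{p_1}h_n$ differ from their counterparts in Lemma A.3 by $O(\eta^2/r)=O(k\eta^2/\lambda)$. By (2), property (ii) holds.

Next we show that, uniformly in $z$ and in $G\in C_c^\infty$ with $|G|\le1$,

$$
\Big|\int G(\delta+h_n(v))f(v\mid z)\,dv-\mathbb E\int G(\delta+rs(\Psi))f(v\mid z)\,dv\Big|\le C\lambda^{-m}. \tag{A.3}
$$

In each of the three steps below, the prices that are not being varied are held fixed. We integrate the resulting bounds over them at the end, using Assumption 2.

*Step 1: the fast phase.* Apply Lemma A.5 with $t=p_2$, $F=f$ and $N=S(v,k\delta_2+\phi,\lambda p_2)$, treating $\phi$ as a parameter. Here $\partial_tN=O(\lambda r)$ and $\partial_\delta N=O(r+k\eta)$. Each further derivative multiplies these bounds by at most $Ck$ if it is in $\delta$, and by at most $C\lambda$ if it is in $t$. Therefore

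$$
|\partial_t^j\partial_\delta^\nu u|\le C\lambda r\cdot\lambda^jk^{|\nu|}.
$$

A term of $\mathcal L^mf$ with $i$ factors of $u$ is thus a derivative of $f$ times a coefficient of size at most $C(\lambda rk)^i\lambda^{m-i}\le C\lambda^{2m}$.

Now use (A.2) with $\Lambda=k$ and $I=\int G(\delta+N)f\,d\delta$. Averaging over $\phi$ absorbs the shift $k\delta_2$. Hence we may replace $h_n(v)$ in (A.3) by $S(v,\Phi,\lambda p_2)$ and take expectations, at a cost of $C(\lambda^2/k)^m\le C\lambda^{-m}$.

*Step 2: the slow phase.* Take $t=p_2$ and $N=S(v,\phi,\psi)$, treating both phases as parameters. All derivatives of $u$ are now bounded. By (A.2) in the phase $\psi$, with $\Lambda=\lambda$, we may replace $S(v,\Phi,\lambda p_2)$ by $S(v,\Phi,\Psi)$ at a cost of $C\lambda^{-m}$.

*Step 3: matching moments.* Take $N=tS(v,\phi,\psi)$ for $t\in[0,1]$. Now $f$ does not depend on $t$, and $\partial_t^j\partial_\delta^\nu u=O(r^{1+j})$. By Lemma A.5, the function

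$$
t\mapsto\mathbb E\int G\big(\delta+tS(v,\Phi,\Psi)\big)f(v\mid z)\,dv
$$

has $(m+1)$th derivative $O(r^{m+1})$. The same holds with $rs(\Psi)$ in place of $S$. The Taylor coefficients at zero, up to order $m$, depend only on the moments matched in Lemma A.4. So the two functions differ at $t=1$ by $O(r^{m+1})$. This proves (A.3).

*The alternative law.* Let $\xi^*=\gamma_{h_n}(Y)-X$. Let $\mathbb F$ be the law of the benchmark shock $\xi$ plus an independent copy of $rs(\Psi)$. It has mean zero. At the benchmark $\delta=X+\xi$, with $\xi$ independent of $Z$. So (A.3) says that the $\mathbb P_0$-law of $\xi^*$ given $Z$ is within $C\lambda^{-m}$ of $\mathbb F$ in total variation, almost surely.

Define $\mathbb P_n$ as follows. Draw $Z$ as under $\mathbb P_0$, and draw $\xi^*\sim\mathbb F$ independently. Draw $P$ from a version of its $\mathbb P_0$-conditional law given $(\xi^*,Z)$ that is concentrated on the benchmark support of prices. Finally, solve $\gamma_{h_n}(Q,P)=X+\xi^*$ for $Q$.

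This is a structure with shocks independent of $Z$. Only the conditional law of $\xi^*$ has changed, so $\mathrm{TV}(\mathbb P_n,\mathbb P_0)\le C\lambda^{-m}\le n^{-2}$ for large $n$. If $V$ is bounded at the benchmark, then so are $X$ and $\xi$, and $V$ is uniformly bounded under the laws $\mathbb P_n$. ∎

#### Proof of Corollary 1

It suffices to consider $a\le1$. Apply Theorem 1 or 2 with exponent $a/2$. In each case, the targets under the benchmark and the alternative are separated by $n^{-a/2}(1+o(1))$, which eventually exceeds $2n^{-a}$. In case (b), the change of law contributes only $O(n^{-2})$.

The events that $\hat\theta$ is within $n^{-a}$ of the two targets are disjoint. The sample laws differ by at most $1/n$. So the probabilities of these events, each under its own structure, sum to at most $1+1/n$. This proves the first claim.

Likewise, a uniformly valid interval meets both targets with $\mathbb P_0$-probability at least $1-2\alpha-o(1)$. On that event its length exceeds $n^{-a}$. ∎

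### A.3 Constant elasticities

Under Assumption 3, let $f_U$ be the density of $U$. We use the version $f(v\mid z)=f_U(v-\Pi\,\iota(z))$, where $\iota$ is smooth, compactly supported, and equal to the identity on the support of $Z$. It satisfies Assumption 2. Moreover, for every $m$,

$$
\sup_z\int_{|p|>k}|p|\,\big(f+|\nabla_xf|\big)\,dv=O(k^{-m}). \tag{A.4}
$$

#### Proof of Theorem 3

In both parts $\eta=k^{-\beta-2}$, and $k$ grows as a positive power of $n$. By Lemma A.2, it suffices to construct $h$ with the stated properties, with $\|h\|_\beta\to0$, and with $\tau(h)=O(k^{-m})$ for every $m$.

*Part (a).* Choose $k$ so that $k\eta^2/2=n^{-a}$. Let $\bar p_j$ be the average of $p_l$ over $l\ne j$. Let $\chi$ be smooth and compactly supported, with $\chi(t)=t$ for $|t|\le1$. Put

$$
c_j(p)=k\chi(\bar p_j/k),\qquad b_j(p)=\tfrac12k\eta^2\sum_{l\ne j}\bar p_l,\qquad
N_j(\psi,p)=\sum_{l\ne j}\cos\psi_l-c_j(p)\sin\psi_j .
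$$

Define the alternative demand, as a function of its index $\tilde\delta$, by

$$
q=A\tilde\delta+Bp+b(p)+\eta N(kA\tilde\delta,p). \tag{A.5}
$$

The function $N_j$ does not depend on $p_j$, and $\partial b_j/\partial p_j=k\eta^2/2$. So the own-price elasticities equal $B_{jj}+n^{-a}$ everywhere. Formula (A.5) commutes with permutations if $A$ and $B$ do. Under a constant elasticity $\varepsilon<-1$, a log price $p_j$ is optimal exactly when log marginal cost is $p_j+\log(1+1/\varepsilon)$. This gives the claim about costs.

It remains to bound $h=\tilde\delta-\delta$, where $A\delta=q-Bp$. With $\psi=kA\tilde\delta$ and $\phi=k(A\delta-b(p))$, equation (A.5) reads

$$
\phi=\psi+k\eta N(\psi,p).
$$

Since $k\eta N=O_\infty(k^{-\beta})$, this has a unique solution $\psi(\phi,p)$, and $\psi-\phi$ is periodic in $\phi$ and $O_\infty(1)$. Thus

$$
Ah=-E(p,\phi)-b(p),\qquad E(p,\phi)=\eta N(\psi(\phi,p),p)=O_\infty(k\eta).
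$$

In particular, $\|h\|_\beta=O(k^{\beta+1}\eta)=O(1/k)$.

We compute the average of $E$ over $\phi$ by changing variables to $\psi$. Column $l$ of the Jacobian $\partial\phi/\partial\psi$ depends on $\psi$ only through $\psi_l$. It has average $e_l$, and its diagonal entry is $1-k\eta c_l\cos\psi_l$. The determinant is linear in each column. Hence, when $\phi$ is uniform on $\mathbb T^J$, the density of $\psi_l$ relative to the uniform law is $1-k\eta c_l\cos\psi_l$. It follows that

$$
\langle\sin\psi_l\rangle=0,\qquad\langle\cos\psi_l\rangle=-\tfrac12k\eta c_l,\qquad
\langle E_j\rangle=-\tfrac12k\eta^2\sum_{l\ne j}c_l(p).
$$

Therefore $\langle E\rangle+b$ vanishes for $|p|\le k$ and is $O(|p|)$ elsewhere. By (A.4), it contributes $O(k^{-m})$ to $\tau(h)$. The remaining part of $-Ah$ is $(E-\langle E\rangle)(p,kA\delta-kb(p))$. The linear map $kb$ has bounded coefficients, so Lemma A.1 applies with $Lv=A\delta$. This proves (a).

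*Part (b).* Write $A=R'R$ with $R$ upper triangular. Let $\varrho>1$ solve $\varrho^2-\varrho=k^2\eta^2/2$, and choose $k$ so that $A_{11}(\varrho-1)=n^{-a}$. Define $\mathcal W_n(s)=F(Rs)$, where

$$
F(t)=\tfrac12\varrho\,t_1^2+\tfrac12\sum_{j\ge2}t_j^2+\eta\,t_1\cos(kt_2).
$$

On any fixed ball, $\nabla^2F\to I$ uniformly, which gives strong convexity. Since $Re_1=R_{11}e_1$, the own-price slope of product 1 is $-R_{11}^2\varrho=B_{11}-n^{-a}$.

Put $u=R(\delta-p)$ and $t=R(\tilde\delta-p)$. The two demand systems give the same quantities when $u=\nabla F(t)$. With $\psi=kt_2$ and $\phi=ku_2$, this means that $t_j=u_j$ for $j\ge3$, and

$$
t_1=\frac{u_1-\eta\cos\psi}{\varrho},\qquad \phi=\psi-k^2\eta\,t_1\sin\psi .
$$

For bounded $u_1$, these equations determine $\psi$ smoothly. The vector $t-u$ is then a function of $(u_1,\phi)$ that is periodic in $\phi$ and $O_\infty(k\eta)$.

The component $t_2-u_2=(\psi-\phi)/k$ is odd in $\phi$, so it has mean zero. For the first component, integration by parts gives

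$$
\langle\cos\psi\rangle=\frac1{2\pi}\int_0^{2\pi}(\phi-\psi)\sin\psi\,d\psi=-\frac{k^2\eta\,u_1}{2\varrho}.
$$

Hence $\langle t_1\rangle=u_1\big(1+k^2\eta^2/(2\varrho)\big)/\varrho=u_1$, by the choice of $\varrho$.

Set $h=\zeta R^{-1}(t-u)$, where $\zeta(v)$ is a fixed smooth cutoff equal to one near $K$. Then $\|h\|_\beta=O(1/k)$, and Lemma A.1 applies with $Lv=u_2$. ∎

#### Proof of Proposition 1

Under $\mathbb P_0$ we can write $Y=\tilde\Pi Z+\tilde U$, with $\tilde\Pi$ invertible and $\tilde U$ independent of $Z$. Let $\varphi$ be a smooth probability density with compact support in $\{f_Z>0\}$. Put $D(z)=-(\tilde\Pi')^{-1}\nabla\varphi(z)/f_Z(z)$ on that support, and zero elsewhere. Let $\mu$ be the law of $\tilde\Pi\tilde Z+\tilde U$, where $\tilde Z\sim\varphi$ is independent of $\tilde U$. For Lipschitz $G$, integration by parts gives

$$
\mathbb E_0[D(Z)G(Y)]=\int\nabla G\,d\mu .
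$$

Take $\ell=A^{-1}d$ and $G=\ell'\gamma_h$. The restriction on the first column of the elasticity matrix gives $\partial_{p_1}G=-\varepsilon_h\,d'\nabla_qG$ on the support of $\mu$. Also,

$$
d'\nabla_qG=\ell'(I+\partial_\delta h)\ell\ge|\ell|^2/2 .
$$

Hence $-\mathbb E_0[D_{p_1}G]/\mathbb E_0[d'D_qG]$ lies in $I_K(h)$. Its numerator is bounded and its denominator is bounded away from zero. Define

$$
\hat\theta=-\frac{\sum_iD_{p_1}(Z_i)\,\ell'X_i}{\sum_id'D_q(Z_i)\,\ell'X_i}.
$$

The summands are bounded. By (1), $\mathbb E[D(Z)\ell'X]=\mathbb E[D(Z)G(Y)]$. The Hellinger and second-moment bounds, with Cauchy–Schwarz, show that this differs from $\mathbb E_0[D(Z)G(Y)]$ by $O(n^{-1/2})$. Chebyshev's inequality completes the proof. ∎

### A.4 Gaussian designs

**Lemma A.6.** *Let Assumption 4 hold, let $\|\Delta\|_\beta\le2\rho$, and let $\|T\Delta\|\le r\le1/2$. Suppose $F$ is supported in $K$ and has $C^j$ norm at most one, where $0\le j\le\beta$. Then*
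$$
\Big|\int F'\Delta\,dv\Big|\le C\big(\log\tfrac1r\big)^{-(\beta+j)/2}.
$$

*Proof.* Work in $L_2(V)$, using the standardized canonical variates of $V$. Let $\mathcal P_N$ be the projection onto polynomials of degree at most $N$. By Mehler's formula, $T$ maps distinct Hermite polynomials to orthogonal functions. It multiplies the norm of one of degree $i$ by at least $\varrho^i$, where $\varrho\in(0,1)$ is the smallest canonical correlation. Thus $\|\mathcal P_N\Delta\|\le\varrho^{-N}r$.

Differentiating Hermite expansions gives, for $N\ge\beta$ and $0\le i\le\beta$,

$$
\|G-\mathcal P_NG\|\le CN^{-i/2}\max_{|\nu|=i}\|\partial^\nu G\| .
$$

Let $\tilde F$ be $F$ divided by the density of $V$. Then

$$
\Big|\int F'\Delta\,dv\Big|\le\|\tilde F\|\,\|\mathcal P_N\Delta\|+\|\tilde F-\mathcal P_N\tilde F\|\,\|\Delta-\mathcal P_N\Delta\|\le C\big(\varrho^{-N}r+N^{-(\beta+j)/2}\big).
$$

Take $N=\beta+\lfloor\log(1/r)/(2\log(1/\varrho))\rfloor$. ∎

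#### Proof of Theorem 4

*Part (a).* Let $\Delta=\tilde h-h$ and $\gamma^s=\gamma_{h+s\Delta}$ for $s\in[0,1]$. By Cramer's rule,

$$
\varepsilon_h\det(\partial_q\gamma_h)=-\det\big(\partial_{(p_1,q_2,\dots,q_J)}\gamma_h\big).
$$

Let $t$ stand for either $(q_1,\dots,q_J)$ or $(p_1,q_2,\dots,q_J)$. The rows of the cofactor matrix of a Jacobian are divergence free, by Piola's identity. Therefore

$$
\frac d{ds}\int\omega\det(\partial_t\gamma^s)\,dy=-\int\Delta'\operatorname{cof}(\partial_t\gamma^s)\,\nabla_t\omega\,dy .
$$

For $\beta=1$, this identity follows by smooth approximation. After changing variables to $v$, the coefficient of $\Delta$ is supported in $K$ and uniformly bounded in $C^{\beta-1}$. Lemma A.6 with $j=\beta-1$ bounds the changes in the numerator and denominator of $\theta^{\det}$. Both are bounded, and the denominator is bounded away from zero. This gives the first inequality.

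By (2), the derivative of $\theta^{\rm avg}(h+s\Delta)$ in $s$ is the integral of the first derivatives of $\Delta$ against coefficients that are supported in $K$ and bounded in $C^{\beta-1}$. For $\beta\ge2$, integrate by parts and apply Lemma A.6 with $j=\beta-2$. For $\beta=1$, the second inequality only asserts boundedness.

*Part (b).* Set $k=C_0\sqrt{\log n}$ and $\eta=c_0k^{-\beta}$, with $c_0$ small and $C_0$ large. For the first sequence, take $h$ from Lemma A.3. For large $n$ it satisfies $\|h\|_\beta\le\rho/2$, and $\varepsilon_h-\varepsilon_0\ge k\eta^2/2$ on $K$.

For the second sequence, take $h=\eta\,\zeta e_1\cos\phi$ with $\phi=k(\delta_1+p_1)$. Again $\|h\|_\beta\le\rho/2$. On $K$, formula (2) gives

$$
\varepsilon_h-\varepsilon_0=g_1\,\frac{k\eta\sin\phi}{1-k\eta\sin\phi}.
$$

The average of the fraction over $\phi$ is $(1-k^2\eta^2)^{-1/2}-1\ge k^2\eta^2/2$. As in Lemma A.1, the oscillating part contributes $O(k^{-m})$ to $\theta^{\rm avg}$, for every $m$. Hence $\theta^{\rm avg}(h)-\theta^{\rm avg}(0)\ge ck^{2-2\beta}$.

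In both cases $h$ is a finite linear combination, with bounded coefficients, of terms $F(v)e^{ikl'v}$. Here $|l|\ge\sqrt2$ and each $F$ is a fixed function in $C_c^\infty$. Multiply the Fourier transform of each $F$ by a smooth even cutoff, with values in $[0,1]$, that equals one for $|t|\le k/4$ and zero for $|t|\ge k/2$.

This changes $h$ by $O(k^{-m})$ in $\|\cdot\|_\beta$, for every $m$. The resulting $h_n$ therefore stays in the ball and satisfies the same lower bounds, with smaller constants. Its Fourier transform $\hat h_n$ has bounded $L_1$ norm and vanishes for $|t|\le k/2$. With $\Sigma=\operatorname{Var}(V\mid Z)$,

$$
Th_n(z)=(2\pi)^{-2J}\int\hat h_n(t)\exp\big(it'\mathbb E[V\mid Z=z]-\tfrac12t'\Sigma t\big)\,dt .
$$

The conditional mean is affine in $z$, so $\tau(h_n)\le Ce^{-ck^2}$. This is $O(n^{-3})$ when $C_0$ is large. Lemma A.2 gives properties (i) and (iii) of Theorem 1. ∎
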